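# Zero modes and longest cycles of large directed random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the zero eigenvalues of the adjacency matrix of a sparse directed configuration model with independent, nonzero, real weights. Neri and Metz conjectured that the number of nonzero eigenvalues is asymptotically the size of the giant strongly connected component. We disprove this conjecture and obtain two exact results. First, when the empirical degree distribution and its finite mean converge, we find the limiting rank of every fixed power of the matrix, and hence the density of Jordan blocks of each size at zero. Second, suppose that the degrees also contain an independent Poisson component, however small, as they do for Erdős–Rényi graphs and for independent geometric or power-law indegrees and outdegrees. Then the fraction of nonzero eigenvalues converges to the value of an explicit least-action problem. This value does not depend on the weights, and it is also the limiting fraction of nodes on the longest directed cycle. For directed Erdős–Rényi graphs of any mean degree $c>1$, we thus obtain both the atom at the origin of the limiting spectral law and the scaling limit of the longest cycle. The main tool is a bound, valid for every real matrix, which shows that a few random entries remove almost all the mass of its long Jordan chains.

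## I. Introduction

A perturbation of a directed network may pass through the system once, or it may return to its origin along feedback loops. The difference is visible in the spectrum. Close to a fixed point, a system of $n$ interacting units obeys

$$\partial_t h_j=\sum_{i=1}^n h_iA_{ij},\qquad \mathbf A=-d\,\mathbf 1_n+\mathbf W, \tag{1}$$

where $d>0$ is a decay rate and $\mathbf W$ is the weighted adjacency matrix of the network. Without cycles, $\mathbf W$ is nilpotent, and every solution is a polynomial times $e^{-dt}$. Eigenvalues different from $-d$ are created by feedback, and only they can destabilize the system. We ask how many there are, and which topological feature of the network counts them.

Neri and Metz [1] addressed this question for random graphs with a prescribed degree distribution. They conjectured that $-d$ has algebraic multiplicity $n(1-s_{\rm sc})+o(n)$, where $s_{\rm sc}$ is the relative size of the giant strongly connected component.

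For nondirected graphs the analogous question concerns a rank. It is well understood through its relation with matchings [2–4], and so is the rank of sparse nonsymmetric matrices [5]. The algebraic multiplicity is harder, for two reasons.

- It is not a local quantity. A long directed cycle and a long directed path look alike near almost every node, yet they have $n$ and $0$ nonzero eigenvalues.
- It is sensitive to cancellations. For generic weights it is a combinatorial quantity [6], but an unweighted de Bruijn graph has a Hamilton cycle and only one nonzero eigenvalue.

Sah, Sahasrabudhe and Sawhney [7] proved that directed Erdős–Rényi graphs have a limiting spectral law. Coste and Zhu [8] found its outer radius and noted that its atom at the origin is at least $e^{-c}$. For regular digraphs the limiting law has no atom [9]. In a separate line of work, the longest cycle of a directed Erdős–Rényi graph was estimated for large $c$ [10], and Anastos and Frieze [11] proved that it has a scaling limit when $c$ is sufficiently large.

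In this paper we first compute the limiting rank of every fixed power of $\mathbf W$. Second, for degrees with a Poisson component, we show that Jordan blocks of diverging size carry only $o(n)$ dimensions, which gives the algebraic multiplicity. Third, we evaluate the result for Erdős–Rényi graphs.

Two consequences stand out. Under the Poisson assumption, the number of nonzero eigenvalues equals the *length of the longest cycle* up to $o(n)$, for every distribution of nonzero real weights, including unit weights. Moreover, the difference from the conjecture is large. Just above the percolation threshold of the Erdős–Rényi graph, asymptotically *half* of the eigenvalues of the giant component vanish.

Section II defines the model, Sec. III states the results, Sec. IV treats Erdős–Rényi graphs, and Sec. V is a discussion. The proofs are in Appendices A–E.

### A. Notation

Averages are written $\langle\cdot\rangle$. We set $t_+=\max(t,0)$ and $(m)_D=m(m-1)\cdots(m-D+1)$. All dimensions are over $\mathbb R$. The letter $C$ denotes constants that may change from line to line, and "whp" means with probability tending to one as $n\to\infty$.

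## II. System setup and definitions

### A. Random directed graphs with a prescribed degree distribution

Let $p$ be the law of a pair $(K^{\rm in},K^{\rm out})$ of nonnegative integers with common mean $c\in(0,\infty)$. The degrees of the $n$ nodes are drawn independently from $p$, conditioned on the indegrees and outdegrees having the same sum $m$. The $m$ outsockets are paired with the $m$ insockets uniformly at random.

Each link of the resulting multigraph $\mathcal G$ receives an independent weight $J$, drawn from a fixed law on $\mathbb R\setminus\{0\}$. The entry $W_{ij}$ is the total weight of the links from $i$ to $j$.

### B. Assumptions on the degrees

We assume throughout:

**(D)** In probability, the empirical degree distribution converges to $p$ and $m/n\to c$.

Only the conditioning could make (D) fail. It holds if $K^{\rm in}-K^{\rm out}$ has finite variance, and also for independent degrees with law proportional to $k^{-a}$, $a>2$. In these cases the local limit theorem shows that each half of the conditioned sequence has a bounded density with respect to the unconditioned one.

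Some results need a second assumption:

**(P)** For some $\delta>0$, the law $p$ is that of $(K_0^{\rm in}+P^{\rm in},K_0^{\rm out}+P^{\rm out})$. Here $P^{\rm in}$ and $P^{\rm out}$ are Poisson($\delta$) variables, independent of each other and of the pair of nonnegative integers $(K_0^{\rm in},K_0^{\rm out})$.

Every degree distribution is a limit of distributions that satisfy (P), and correlations between indegrees and outdegrees are allowed.

Products of Poisson laws satisfy (P). So does every $p$ for which $p(k+1,l)$ and $p(k,l+1)$ are at least $\epsilon p(k,l)$, with a fixed $\epsilon>0$. Indeed, for small $\delta$ the deconvolution is nonnegative:

$$e^{2\delta}\sum_{i,j\ge0}\frac{(-\delta)^{i+j}}{i!\,j!}\,p(k-i,l-j)\ \ge\ e^{2\delta}\,(2-e^{2\delta/\epsilon})\,p(k,l).$$

This covers independent geometric and independent power-law degrees.

Limits in probability for $\mathcal G$ carry over to two other ensembles.

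- They hold for uniform simple graphs when $p$ has finite second moments, because $\mathcal G$ is then simple with probability bounded below.
- They hold for directed Erdős–Rényi graphs, with or without self-links. For Poisson degrees, $\mathcal G$ consists of $m$ independent uniform links, and $m$ obeys a local limit theorem around $cn$ on the scale $\sqrt n$. The Erdős–Rényi graph is therefore contiguous to $\mathcal G$.

### C. Topology

Under (D), the neighbourhood of a uniform node converges to a Galton–Watson tree. Its root has degree law $p$. A node reached along a link has law $k\,p(k,l)/c$, and a node reached against a link has law $l\,p(k,l)/c$.

For $x,y\in[0,1]$, define

$$\psi(y,x)=\Big\langle\big[1-(1-y)^{K^{\rm in}}\big]\big[1-(1-x)^{K^{\rm out}}\big]\Big\rangle,\qquad T(x)=\frac{\partial_y\psi(0,x)}{c}. \tag{2}$$

The function $\psi$ is continuously differentiable, and it is nondecreasing and concave in each variable. Writing $\star$ for an argument means that the corresponding bracket is replaced by $1$.

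The largest fixed point $x^*$ of $T$ is the probability that a link continues into an infinite forward path. Let $y^*$ be its backward analogue. Both are positive when $\langle K^{\rm in}K^{\rm out}\rangle>c$. The formula for the giant strongly connected component used in [1] reads $s_{\rm sc}=\psi(y^*,x^*)$.

We write $N_{\rm cyc}$ for the length of the longest directed cycle of $\mathcal G$.

### D. Spectral observables

Let $\nu_k(\mathbf W)=\dim\ker\mathbf W^k$. If the Jordan blocks at zero have sizes $k_1,k_2,\dots$, then $\nu_k=\sum_i\min(k_i,k)$. Thus $\nu_k$ is nondecreasing and concave in $k$, and $\nu_n$ is the algebraic multiplicity of zero. The number of eigenvalues of $\mathbf A$ that differ from $-d$ is

$$N_{\rm eig}=n-\nu_n(\mathbf W).$$

## III. Zero modes of infinitely large random directed graphs

### A. Jordan blocks of finite size

For $x,y\in[0,1]^k$, set $y_0=x_{k+1}=\star$ and define

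$$S_k(x,y)=\sum_{s=0}^k\psi(y_s,x_{s+1})-c\sum_{s=1}^kx_sy_s,\qquad r_k=\min_x\max_yS_k(x,y). \tag{3}$$

**Theorem 1.** *Assume (D). For every fixed $k\ge1$, $\operatorname{rank}(\mathbf W^k)/n\to r_k$ in probability.*

With $r_0=1$, the Jordan blocks of size $k$ at zero therefore have density $r_{k-1}-2r_k+r_{k+1}$. The case $k=1$ is the known rank formula [3,5].

### B. Algebraic multiplicity and longest cycle

Define the cost of a step from $x$ to $x'$, and the least total cost of going from $0$ to $1$, by

$$\mathcal L(x,x')=\max_{0\le y\le1}\big[\psi(y,x')-cxy\big],\qquad s_{\rm cyc}=\inf\sum_{s=0}^{j-1}\mathcal L(x_s,x_{s+1}). \tag{4}$$

The infimum runs over all finite sequences in $[0,1]$ with $x_0=0$ and $x_j=1$. Our main result is the following.

**Theorem 2.** *Assume (D). For every $\epsilon>0$, both $N_{\rm eig}$ and $N_{\rm cyc}$ are whp at most $(s_{\rm cyc}+\epsilon)n$. If (P) also holds, then*

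$$\frac{N_{\rm eig}}n\to s_{\rm cyc}\qquad\text{and}\qquad\frac{N_{\rm cyc}}n\to s_{\rm cyc}\qquad\text{in probability.} \tag{5}$$

No moment or smoothness condition on the weights is needed.

### C. Spectral distribution

Nonzero eigenvalues could in principle accumulate at the origin and enlarge the limiting atom. For the usual weight distributions they do not.

**Corollary 3.** *Assume (D), (P) and $\langle|J|\rangle<\infty$. Suppose that $J$ is integer valued or has a bounded density. Then every subsequential weak limit of the spectral distribution of $\mathbf A$ has an atom of mass exactly $1-s_{\rm cyc}$ at $-d$.*

### D. Comparison with the strongly connected component

**Proposition 4.** *Assume (D) and $\langle K^{\rm in}K^{\rm out}\rangle>c$, and suppose that $p(1,l)>0$ for some $l\ge1$. Then there is an $\epsilon>0$ such that $N_{\rm eig}\le(s_{\rm sc}-\epsilon)n$ whp.*

Neri and Metz split the spectral distribution into an atom of mass $1-s_{\rm sc}$ and a part contributed by the giant component. Proposition 4 shows that this second part has an atom of its own at $-d$.

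Their value can be recognized in the bulk terms of (3). A sharp step from $(x_s,y_s)=(0,y^*)$ to $(x^*,0)$ contributes exactly $\psi(y^*,x^*)=s_{\rm sc}$. The true value comes from optimizing the profile of this step.

### E. Removal of long Jordan chains

The passage from Theorem 1 to Theorem 2 rests on a result about arbitrary matrices. Let $e_1,\dots,e_n$ be the coordinate vectors. We use two kinds of perturbations, in which all nodes are uniform and all variables are independent.

- A *random link* is a matrix $Je_ae_b^{\sf T}$.
- A *random star of order $h$* is a matrix $e_a\sum_{i=1}^DJ_ie_{b_i}^{\sf T}$, where $D$ is Poisson($4^j$) and $j$ is uniform on $\{1,\dots,h\}$.

**Theorem 5.** *Let $k$ be a sufficiently large power of two, and let $n\ge k^2$. There is a random matrix $\mathbf X$ such that, for every real $n\times n$ matrix $\mathbf W$,*

$$\big\langle\nu_n(\mathbf W+\mathbf X)\big\rangle\le\nu_k(\mathbf W)+Cnk^{-1/7}. \tag{6}$$

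*The matrix $\mathbf X$ is a sum of independent random links and random stars. The number of links is deterministic and at most $Cnk^{-1/2}$. The number and the order of the stars are bounded in terms of $k$ alone. The constant $C$ is absolute.*

## IV. Directed Erdős–Rényi graphs

For Poisson degrees, $T(x)=1-e^{-cx}$ and $\psi(y,x)=T(y)T(x)$. Define

$$I(x,t)=\begin{cases}t-x-x\ln(t/x),&x<t,\\0,&x\ge t,\end{cases}$$

with $I(0,t)=t$.

**Corollary 6.** *For the directed Erdős–Rényi graph of mean degree $c$,*

$$s_{\rm cyc}=\inf\sum_{s=0}^{j-1}I\big(x_s,\,1-e^{-cx_{s+1}}\big), \tag{7}$$

*where the infimum runs over the same sequences as in (4). The longest cycle has whp $(s_{\rm cyc}+o(1))n$ nodes. The limiting spectral law of the unweighted adjacency matrix [7] has mass $1-s_{\rm cyc}$ at the origin. As $c\downarrow1$,*

$$s_{\rm cyc}=2(c-1)^2+O\big((c-1)^3\big). \tag{8}$$

In comparison, $s_{\rm sc}=(x^*)^2=4(c-1)^2+O((c-1)^3)$. Near the threshold, the conjecture of [1] therefore overestimates the number of nonzero eigenvalues by a factor of two.

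## V. Discussion

Every node of the giant strongly connected component lies on a feedback loop, but these loops compete for nodes. Only node-disjoint loops contribute jointly to the characteristic polynomial. Under (P), this competition is the only obstruction at leading order. Cancellations between different families of loops cost $o(n)$ eigenvalues, and a single cycle is as good as the best family.

Theorem 1, the upper bounds in Theorem 2, and Proposition 4 do not use (P). We have not proved the limits (5) without it. In particular, our proof does not cover bounded degrees. For degrees of infinite variance, the results concern the configuration multigraph and not the uniform simple graph.

## Appendix A: The variational problem

The stationary points of $S_k$ are the solutions in $[0,1]^{2k}$ of

$$cx_s=\partial_y\psi(y_s,x_{s+1}),\qquad cy_s=\partial_x\psi(y_{s-1},x_s),\qquad1\le s\le k. \tag{A1}$$

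**Lemma A1.** *The smallest value of $S_k$ at a stationary point is $r_k$.*

*Proof.* Since $S_k$ is concave in $y$, a stationary point satisfies $S_k(x,y)=\max_{y'}S_k(x,y')\ge r_k$.

To see that $r_k$ is attained, let $\chi(t)=(1-e^{-t})/2$ and set

$$F=(1-\epsilon)\sum_{s=0}^k\psi(y_s,x_{s+1})+\epsilon c\sum_{s=1}^k\big[\chi(x_s)+\chi(y_s)\big],\qquad S^\epsilon=F-c\sum_{s=1}^kx_sy_s.$$

All first partial derivatives of $F$ lie in $(0,c)$, and $F$ is strictly concave in $y$. The maximizer $y=y(x)$ is therefore unique, and $\max_yS^\epsilon$ has partial derivatives $\partial_{x_s}F-cy_s$.

Let $x$ minimize this function. If $y_s=0$, the derivative in $x_s$ is positive, so $x_s=0$. But then $\partial_{y_s}S^\epsilon>0$, which contradicts $y_s=0$. In the same way, $y_s=1$ forces $x_s=1$ and $\partial_{y_s}S^\epsilon<0$, a contradiction.

Hence $y_s$ is interior, and $cx_s=\partial_{y_s}F\in(0,c)$. Then $x_s$ is interior too, and $cy_s=\partial_{x_s}F$. Any limit point as $\epsilon\to0$ solves (A1) and has value $r_k$. ∎

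**Lemma A2.** *The sequence $r_k$ decreases to $s_{\rm cyc}$.*

*Proof.* The maximization over $y$ separates, so

$$r_k=\min_x\Big[\psi(\star,x_1)+\sum_{s=1}^{k-1}\mathcal L(x_s,x_{s+1})+\mathcal L(x_k,\star)\Big].$$

The two end terms are at least $\mathcal L(0,x_1)$ and $\mathcal L(x_k,1)$, so $r_k\ge s_{\rm cyc}$. They vanish when $x_1=0$ and $x_k=1$, so $\inf_kr_k\le s_{\rm cyc}$. Prepending a zero to $x$ shows that $r_{k+1}\le r_k$. ∎

We record some properties of the cost. The function $\mathcal L(x,x')$ is continuous and nonnegative. It is nonincreasing in $x$ and nondecreasing in $x'$. By concavity in $y$, it vanishes exactly when $x\ge T(x')$.

Keeping only the successive records of a sequence does not increase its cost. Increasing sequences therefore suffice in (4).

The iterates $T^j(1)$ decrease to $x^*$, and the sequence $T^j(1),\dots,T(1),1$ has zero cost. Hence every finite sequence from $u$ to $u'$ gives the bound

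$$s_{\rm cyc}\le\mathcal L(0,u)+(\text{its cost})+\mathcal L(u',x^*). \tag{A2}$$

Deleting each link independently with probability $\sigma$ replaces $c$ by $(1-\sigma)c$, and $\psi(y,x)$ by $\psi((1-\sigma)y,(1-\sigma)x)$. Let $\mathcal L^\sigma$ and $s^\sigma_{\rm cyc}$ be the corresponding quantities. Then $\mathcal L^\sigma\to\mathcal L$ uniformly as $\sigma\to0$.

**Lemma A3.** *Under (P), $\liminf_{\sigma\to0}s^\sigma_{\rm cyc}\ge s_{\rm cyc}$.*

*Proof.* If $x^*=0$, then (A2) gives $s_{\rm cyc}=0$. Suppose that $x^*>0$, and fix a small $\epsilon>0$. Under (P), the map $T$ is strictly concave, so $T(x)>x$ on $(0,x^*)$. Hence there is a $g>0$ such that $\mathcal L^\sigma(x,x)\ge g$ on $[\epsilon,x^*-\epsilon]$ for all small $\sigma$.

Take an increasing sequence from $0$ to $1$ whose $\mathcal L^\sigma$-cost is at most $s^\sigma_{\rm cyc}+\sigma\le2$. At most $2/g$ of its steps start in $[\epsilon,x^*-\epsilon]$. Apply (A2) to the part between its last point below $\epsilon$ and its first point above $x^*-\epsilon$. This gives

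$$s_{\rm cyc}\le\mathcal L(0,\epsilon)+s^\sigma_{\rm cyc}+\sigma+(1+2/g)\|\mathcal L-\mathcal L^\sigma\|_\infty+\mathcal L(x^*-\epsilon,x^*).$$

Let $\sigma\to0$ and then $\epsilon\to0$. ∎

## Appendix B: Ranks of powers

### 1. A layered linear system

The kernel of $\mathbf W^k$ is isomorphic to the solution space of

$$\sum_jW_{ij}\phi_{j,s}=\phi_{i,s-1},\qquad1\le i\le n,\quad1\le s\le k, \tag{B1}$$

where $\phi_{i,0}=0$. Let $\mathbf M$ be the matrix of this system.

Let $\mathcal H$ be the bipartite graph whose vertices are the unknowns $v$ and the equations $w$. A link $i\to j$ joins equation $(i,s)$ to unknown $(j,s)$, and we say that this edge has level $s$. For $s\ge2$, equation $(i,s)$ is also joined to unknown $(i,s-1)$.

Let $\Delta_k$ be the number of unknowns missed by a maximum matching of $\mathcal H$. A nonzero minor requires a matching, so $\nu_k\ge\Delta_k$. Adding links cannot increase $\Delta_k$.

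### 2. Locally tree-like graphs

Consider any sequence of random digraphs that converges locally in law to a locally finite tree with root $o$, and give the links i.i.d. nonzero weights. Over this tree, $\mathcal H$ is a forest.

Let $\alpha_v$ and $\beta_w$ be $[0,1]$-valued measurable functions of the weighted tree, seen from an unknown and from an equation respectively. We call the pair *admissible* if $\alpha_v\le\beta_w$ whenever $v$ and $w$ are adjacent. Its *value* is $\sum_s\langle\alpha_{(o,s)}-\beta_{(o,s)}\rangle$.

The next lemma adapts the tree recursion of [3] and the mass transport argument of [4].

**Lemma B1.** *Both $\langle\nu_k\rangle/n$ and $\langle\Delta_k\rangle/n$ converge to the largest value of an admissible pair.*

*Proof.* For arbitrary $[0,1]$-valued functions on a finite graph, summing over a maximum matching gives

$$\Delta_k\ge\sum_v\alpha_v-\sum_w\beta_w-\sum_v\max_{w\sim v}(\alpha_v-\beta_w)_+.$$

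Approximate an admissible pair almost surely by functions of finite neighbourhoods, and use this inequality. It follows that $\liminf\langle\Delta_k\rangle/n$ is at least the value of the pair.

For the converse, write $\nu_k$ as the trace of the orthogonal projection on $\ker\mathbf M$. The diagonal entry at $v$ is the maximum of $\phi_v^2$ over solutions with $\|\phi\|\le1$. It can only increase if we keep just the unknowns within distance $2R$ of $v$ and the equations within distance $2R-1$.

On the limiting forest, these local bounds decrease to a limit $u_v$ as $R\to\infty$. Therefore

$$\limsup\langle\nu_k\rangle/n\le\sum_s\langle u_{(o,s)}\rangle. \tag{B2}$$

Define $u_{v\to w}$ in the same way after removing $w$. Minimizing $\|\phi\|^2$ subject to $\phi_v=1$, branch by branch, gives

$$\frac1{u_v}=1+\sum_{w\sim v}\frac{M_{wv}^2}{\sum_{v'\sim w,\,v'\ne v}M_{wv'}^2u_{v'\to w}}, \tag{B3}$$

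with $1/0=\infty$. The formula for $u_{v\to w}$ omits the term $w$.

Let $\alpha_v$ be the indicator that $u_v>0$. Let $\beta_w$ be the indicator that at least two of the numbers $u_{v\to w}$, $v\sim w$, are positive. By (B3), for adjacent $v$ and $w$ we have $\alpha_v=1$ exactly when $u_{v\to w}>0$ and $\beta_w=1$. This pair is therefore admissible. Multiplying (B3) by $u_v$ when $u_v>0$ also gives

$$\alpha_v-u_v=\sum_{w\sim v:\ \beta_w=1}\frac{M_{wv}^2u_{v\to w}}{\sum_{v'\sim w}M_{wv'}^2u_{v'\to w}},$$

and both sides vanish when $u_v=0$.

Regard each summand as mass sent from $v$ to $w$. Each equation $w$ receives the total mass $\beta_w$. By the mass transport principle for local limits [12], the right-hand side of (B2) equals the value of $(\alpha,\beta)$. ∎

### 3. Proof of Theorem 1

Now let the limit be the Galton–Watson tree of Sec. II C. A *message family* assigns a number $\xi_{a\to b}\in[0,1]$ to each oriented edge of $\mathcal H$, as a function of the subtree on the side of $a$, in such a way that

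$$\xi_{a\to b}=\prod_{a'\sim a,\ a'\ne b}(1-\xi_{a'\to a}). \tag{B4}$$

Given such a family, put $\alpha_v=\prod_{w\sim v}(1-\xi_{w\to v})$. Let $\beta_w$ be the probability of at least two successes in independent trials with success probabilities $\xi_{v\to w}$. Then $\alpha_v=\xi_{v\to w}(1-\xi_{w\to v})\le\beta_w$, so the pair is admissible.

The optimal pair of Lemma B1 has this form. One takes for $\xi_{v\to w}$ the indicator that $u_{v\to w}>0$, and defines $\xi_{w\to v}$ by (B4).

Let $x_s$ be the mean of $\xi_{v\to w}$, and $y_s$ the mean of $\xi_{w\to v}$, along a link edge of level $s$. Group unknown $(i,s)$ and equation $(i,s+1)$ into a *cell*. For $s=0$ or $s=k$, the cell has only one member.

A component of the forest contains at most one cell over each node. The messages that enter a cell along links are therefore independent of each other and of its degrees. Averaging (B4) over a cell with size-biased degrees gives exactly (A1). Averaging over the cells of the root gives

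$$\langle\alpha_{(o,s)}\rangle=\psi(\star,x_{s+1})-\psi(y_s,x_{s+1}),\qquad\langle\beta_{(o,s)}\rangle=\psi(\star,x_s)-cx_sy_s.$$

In the second formula, $\psi(\star,x_s)$ is the probability that some link trial succeeds. The term $x_s\partial_x\psi(y_{s-1},x_s)=cx_sy_s$ is the probability that a link trial is the only success. Summing over $s$, we find that the value of the pair is $1-S_k(x,y)$.

Conversely, every solution of (A1) arises from a message family. To construct $\xi_{a\to b}$, put the constants $x_s$ and $y_s$ on the link edges $R$ cells upstream, and propagate them with (B4). The result is affine in each input. By (A1), it is a bounded martingale in $R$. The almost sure limits satisfy (B4) and have the prescribed means.

Lemmas A1 and B1 now give

$$\lim\langle\nu_k\rangle/n=\lim\langle\Delta_k\rangle/n=1-r_k. \tag{B5}$$

This argument uses only the local limit, so it also applies conditionally on the degrees. Exchanging the heads of two links, or changing one weight, changes $\nu_k$ by at most $2k$. Azuma's inequality then gives convergence in probability. ∎

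## Appendix C: Proof of Theorem 5

We follow the Jordan blocks while entries are added, much as small singular values are followed in [7]. Cancellations are controlled by pinning random coordinates, an idea that we take from the study of ranks in [5].

### 1. Jordan chains as a module

Let $k$ be a multiple of four, and let $\mathcal R=\mathbb R[z]/(z^k)$. The ideals of $\mathcal R$ are the spaces $z^s\mathcal R$, of dimension $k-s$. The solutions $\phi\in\mathcal R^n$ of $(\mathbf W-z)\phi=0$ are

$$\phi=\sum_{s=0}^{k-1}z^s\,\mathbf W^{k-1-s}\zeta,\qquad\zeta\in\ker\mathbf W^k. \tag{C1}$$

For a set $P$ of nodes, let $\mathcal K^P$ be the module of solutions that vanish on $P$. Its dimension $\nu^P_k(\mathbf W)$ lies between $\nu_k-k|P|$ and $\nu_k$. Let $Y^P$ be the corresponding space of vectors $\zeta$.

Put $\eta(\mathbf W)=(\nu_k-\nu_{3k/4})/n$. By concavity,

$$\nu_{2k}-\nu_k\le4\eta n. \tag{C2}$$

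We study the change $\mathcal D(v)=\nu_k^P(\mathbf W+e_av^{\sf T})-\nu_k^P(\mathbf W)$, where $v\in\mathbb R^n$.

### 2. Steps that lower the dimension

Define

$$U=(\mathbf W^{\sf T})^{3k/4}\ker(\mathbf W^{\sf T})^k,\qquad V=\mathbf W^{3k/4}\,Y^P.$$

Then $\dim U=\eta n$ and $\dim V\ge\eta n-k|P|$. The support of a subspace of $\mathbb R^n$ has at least as many coordinates as the subspace has dimensions. This is the only delocalization estimate that we need.

**Lemma C1.** *If $a$ lies in the support of $U$ and $v$ is not orthogonal to $V$, then $\mathcal D(v)\le-k/2$.*

*Proof.* By (C1), there is a $\phi\in\mathcal K^P$ for which the coefficient of $z^{k/4-1}$ in $v^{\sf T}\phi$ is nonzero. The ideal $v^{\sf T}\mathcal K^P$ thus has dimension at least $3k/4$. The pinned solutions with $v^{\sf T}\phi=0$ are the same before and after the perturbation, and they form a space of dimension at most $\nu^P_k(\mathbf W)-3k/4$.

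Applying (C1) to $\mathbf W^{\sf T}$ gives a vector $\omega\in\mathcal R^n$ with $\omega^{\sf T}(\mathbf W-z)=0$ and $\omega_a\notin z^{k/4}\mathcal R$. Every solution of the perturbed system satisfies $\omega_a\,v^{\sf T}\phi=0$. Hence $v^{\sf T}\phi$ lies in $z^{3k/4}\mathcal R$, which has dimension $k/4$. Adding the two dimensions proves the claim. ∎

### 3. Steps that raise the dimension

Let $\mathcal M$ be the module of vectors that vanish on $P$ and satisfy all the equations except that of row $a$. For an $\mathcal R$-linear form $f$, put $|f|_P=\dim f(\mathcal M)\in[0,k]$. The ideals of $\mathcal R$ are totally ordered, so

$$|f+g|_P\le\max(|f|_P,|g|_P). \tag{C3}$$

If $f$ denotes row $a$ of $\mathbf W-z$, then $\mathcal D(v)=|f|_P-|f+v|_P$.

*Random links.* Let $v=Je_b$ and $v'=J'e_{b'}$ be independent copies. Suppose that $s=\min(\mathcal D(v),\mathcal D(v'))$ is positive. By (C3), we have $|v|_P=|f|_P$ and $|v-v'|_P\le|f|_P-s$. Once $b'$ is pinned, the forms $v$ and $v-v'$ coincide. Therefore, in all cases,

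$$\min\big(\mathcal D(v),\mathcal D(v')\big)_+\le|e_b|_P-|e_b|_{P\cup\{b'\}}.$$

Let $P$ consist of independent uniform nodes, whose number is uniform on $\{0,\dots,\Lambda-1\}$. The average of the right-hand side then telescopes, and it is at most $k/\Lambda$.

Given $a$ and $P$, the variables $\mathcal D(v)_+$ and $\mathcal D(v')_+$ are independent and identically distributed. Their product is at most $k$ times their minimum. The Cauchy–Schwarz inequality gives

$$\langle\mathcal D_+\rangle\le k\Lambda^{-1/2}. \tag{C4}$$

*Random stars.* Here we take $P=\emptyset$ and use the following fact. A real compound Poisson variable whose nonzero jumps have total rate $\lambda$ takes any given value with probability at most the largest atom of Poisson($\lambda/2$). To see this, choose a sign whose jumps have rate at least $\lambda/2$. Condition on the other jumps and on the sequence of jump sizes of this sign. At most one value of their Poisson number then gives the prescribed sum.

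If $|f|_P=0$, then $\mathcal D\le0$. Otherwise, choose a real linear functional that vanishes on the subspace $\{g:|g|_P<|f|_P\}$ and equals $-1$ at $f$. If $\mathcal D(v)>0$, this functional equals $1$ at $v$.

Given the index $j$ of the star, the value of the functional at $v$ is compound Poisson. Its rate is $\lambda=4^jq$, where $q$ does not depend on $j$. It equals $1$ with probability at most $\min(\lambda,C\lambda^{-1/2})$. The sum of these bounds over $j$ is bounded by an absolute constant, so

$$\langle\mathcal D_+\rangle\le Ck/h. \tag{C5}$$

Next, choose $\zeta\in V$ with at least $\eta n$ nonzero coordinates. The same fact shows that $v^{\sf T}\zeta\ne0$ with probability at least $1-e^{-\eta}\ge\eta/2$.

### 4. Doubling the scale

**Lemma C2.** *Let $k\le n$ be a multiple of four, let $0<\epsilon\le1$, and put $t=\lceil n/(k\epsilon^2)\rceil$. Obtain $\mathbf W_1,\dots,\mathbf W_t$ from a real matrix $\mathbf W_0$ by successively adding independent perturbations of one of the following kinds:*

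1. *random links, provided that $\epsilon^7\ge2k/n$;*
2. *random stars of order $h=\lceil C\epsilon^{-3}\rceil$, with $C$ as in (C5).*

*Then $\langle\nu_{2k}(\mathbf W_t)\rangle\le\nu_k(\mathbf W_0)+24\epsilon n$.*

*Proof.* In the first case, let $\bar\nu_k$ be the average of $\nu_k^P$ over the pins, with $\Lambda=\lceil\epsilon^{-6}\rceil$. In the second case, let $\bar\nu_k=\nu_k$. In both cases $\nu_k-\epsilon n\le\bar\nu_k\le\nu_k$.

Write $\eta_i=\eta(\mathbf W_i)$. Lemma C1 applies to the next step with probability at least $(\eta_i-\epsilon)_+^2/2$. Together with (C4) or (C5), this gives

$$\big\langle\bar\nu_k(\mathbf W_{i+1})-\bar\nu_k(\mathbf W_i)\big\rangle\le k\epsilon^3-\frac k4\big\langle(\eta_i-\epsilon)_+^2\big\rangle. \tag{C6}$$

Sum over $i<t$ and use $0\le\bar\nu_k\le n$. For some $i<t$ we obtain $\langle(\eta_i-\epsilon)_+^2\rangle\le8\epsilon^2$, and hence $\langle\eta_i\rangle\le4\epsilon$.

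Since $tk\epsilon^3\le2\epsilon n$, Eq. (C6) also gives $\langle\nu_k(\mathbf W_i)\rangle\le\nu_k(\mathbf W_0)+3\epsilon n$. By (C2), passing from $\nu_k$ to $\nu_{2k}$ at time $i$ costs at most $16\epsilon n$ on average. Finally, (C6) at scale $2k$ shows that $\langle\nu_{2k}\rangle$ grows by at most $5\epsilon n$ between times $i$ and $t$. ∎

To prove Theorem 5, apply Lemma C2 at the scales $l=k,2k,4k,\dots$ below $n$.

For $l\le n/k$, use links with $\epsilon=l^{-1/4}+(2l/n)^{1/7}$. These values of $\epsilon$ sum to at most $Ck^{-1/7}$. The number of links is at most $\sum_l2nl^{-1/2}\le Cnk^{-1/2}$.

At most $1+\log_2k$ scales remain. For these, use stars with $\epsilon=1/k$. Each scale requires at most $k^3$ stars, and the total error is $O(nk^{-1}\log k)$.

The last doubling reaches a scale of at least $n$, where $\nu_l=\nu_n$. This proves (6). ∎

## Appendix D: Proof of Theorem 2

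### 1. Upper bounds

We have $N_{\rm eig}\le\operatorname{rank}\mathbf W^k$ for every $k$. Theorem 1 and Lemma A2 therefore give the bound on $N_{\rm eig}$.

The coefficient of $z^{n-N}$ in $\det(z-\mathbf W)$ is a signed sum of products of weights. It has one term for each family of node-disjoint cycles of total length $N$. For weights with a density, this sum is almost surely nonzero whenever such a family exists, and so $N_{\rm cyc}\le N_{\rm eig}$. As $N_{\rm cyc}$ does not depend on the weights, it obeys the same bound.

### 2. Free links

Assume (P). Call a link *free* if both its sockets belong to the Poisson components of the degrees.

Given their total numbers, the Poisson sockets sit at independent uniform nodes. Neither the conditioning on equal sums nor the pairing depends on these positions. Thus, given everything else, the free links are independent random links.

By (D) and the law of large numbers, there are whp $(\delta+o(1))n$ Poisson sockets of each kind. The number of free links is then whp $Z=(\delta^2/c+o(1))n$.

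We next show that stars can be added without changing the ensemble. Let $z_{ab}$ count the free links from $a$ to $b$, and put $Z_a=\sum_bz_{ab}$. Counting pairings shows that, given the other links and their socket types, the array $(z_{ab})$ has probability proportional to

$$\frac{\delta^{2Z}}{m!\prod_{a,b}z_{ab}!}.$$

Add $D$ free links from one uniform node to independent uniform nodes. The new law has density

$$\frac{(m)_D}{(\delta^2n)^D}\cdot\frac1n\sum_a(Z_a)_D$$

with respect to the old one. For fixed $D$, this density tends to $1$ in probability. Adding a bounded number of random stars of bounded order therefore changes the law of $\mathbf W$ by $o(1)$ in total variation.

Now mark each link independently with probability $\sigma$, and let $\mathcal G^\sigma$ be the graph of unmarked links. It converges locally to the thinned Galton–Watson tree. Whp at least $\tau n$ free links are marked, where $\tau=\sigma\delta^2/(2c)$.

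### 3. Lower bound on the number of eigenvalues

Choose $k$ so large that the number $t$ of links in Theorem 5 is at most $\tau n$. Remove $t$ marked free links, chosen without looking at their endpoints or weights. Call the remaining graph $\mathcal G_0$ and its matrix $\mathbf W_0$.

Then $\mathbf W$ is $\mathbf W_0$ plus $t$ independent random links. Theorem 5 and the total variation estimate give

$$\langle\nu_n(\mathbf W)\rangle\le\langle\nu_k(\mathbf W_0)\rangle+Cnk^{-1/7}+o(n).$$

Since $\mathcal G_0\subset\mathcal G$, every subsequence has a further subsequence along which $\mathcal G_0$ converges locally to a tree. We apply Lemma B1, then the inclusion $\mathcal G^\sigma\subset\mathcal G_0$, and then (B5) with Lemma A2:

$$\langle\nu_k(\mathbf W_0)\rangle=\langle\Delta_k(\mathcal G_0)\rangle+o(n)\le\langle\Delta_k(\mathcal G^\sigma)\rangle+o(n)\le(1-s^\sigma_{\rm cyc})n+o(n).$$

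Let $n\to\infty$, then $k\to\infty$, and then $\sigma\to0$. Lemma A3 gives $\liminf\langle N_{\rm eig}\rangle/n\ge s_{\rm cyc}$. Together with the upper bound in probability, this proves the first limit in (5).

### 4. Lower bound on the longest cycle

We may assume $s_{\rm cyc}>0$. Fix a small $\epsilon>0$, and choose $\sigma$ with $s^\sigma_{\rm cyc}>s_{\rm cyc}-\epsilon$. Let $\mathbf W^\sigma$ be the matrix of $\mathcal G^\sigma$, which is itself a configuration model given its degrees. Let $j\le n/k$ be the number of its Jordan blocks at zero of size larger than $k$.

By the Smith normal form, some minor of $\mathbf W^\sigma-z$ of size $n-j$ vanishes at $z=0$ to order at most $\nu_k(\mathbf W^\sigma)$. One term of its expansion thus contains at least $n-j-\nu_k(\mathbf W^\sigma)$ links, with distinct tails and distinct heads.

These links form disjoint paths and cycles. The last node of each path indexes a deleted row, so there are at most $j$ paths. Cycles shorter than $k$ cover $o(n)$ nodes, and there are at most $n/k$ other cycles.

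Cut these paths and cycles into segments of $L$ nodes. If $k$ is large compared with $L/\epsilon$, we obtain whp $N$ disjoint segments with $NL\ge(s_{\rm cyc}-2\epsilon)n$.

Now reveal the endpoints of the marked free links. Join one segment to another if such a link leads from the last $\lfloor\epsilon L\rfloor$ nodes of the former to the first $\lfloor\epsilon L\rfloor$ nodes of the latter. This defines a digraph on the $N$ segments with independent uniform links. Its mean degree tends to infinity with $L$.

A random digraph of sufficiently large constant mean degree has whp a cycle through a fraction $1-\epsilon$ of its nodes [10]. Such a cycle yields a cycle of $\mathcal G$ with at least $(1-\epsilon)(1-2\epsilon)NL$ nodes. Letting $\epsilon\to0$ completes the proof. ∎

## Appendix E: Proofs of the remaining statements

### 1. Corollary 3

Let $Q$ be the product of the nonzero eigenvalues of $\mathbf W$, and let $N_\epsilon$ count those of modulus less than $\epsilon<1$. The sum of the moduli of the eigenvalues is at most the trace norm. Hence

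$$N_\epsilon\ln(1/\epsilon)\le\sum_{\rm links}|J|-\ln|Q|.$$

For integer weights, $Q$ is a nonzero integer, so $\ln|Q|\ge0$. This is Lück's argument [13].

For weights with a bounded density, $Q$ is almost surely a homogeneous multiaffine polynomial in the weights, determined by the graph. It has degree at most $n$ and coefficients $\pm1$. We have $\langle\ln|aJ+b|\rangle\ge\ln|a|-C$, uniformly in $a$ and $b$. Applying this to the variables of one monomial in turn gives $\langle\ln|Q|\rangle\ge-Cn$.

In both cases, $\limsup\langle N_\epsilon\rangle/n\le C/\ln(1/\epsilon)$. Theorem 2 now gives the claim. ∎

### 2. Proposition 4

Let $B_R$ be the set of nodes that have both a forward and a backward walk of length $R$. Every cycle lies in $B_R$, and the limiting density of $B_R$ decreases to $s_{\rm sc}$ as $R\to\infty$.

Call a node a *fork* if two of its outneighbours lie in $B_R$ and have indegree one. A family of disjoint cycles misses at least one of these two nodes, and distinct forks give distinct missed nodes. By the cycle expansion of the characteristic polynomial, $N_{\rm eig}$ is at most $|B_R|$ minus the number of forks.

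The inequality $\langle K^{\rm in}K^{\rm out}\rangle>c$ implies that $x^*,y^*>0$ and that $p(k,l)>0$ for some $k\ge1$ and $l\ge2$. With positive probability, the root of the limiting tree therefore has an infinite backward path and two outneighbours of indegree one with infinite forward paths. The density of forks is thus bounded below, uniformly in $R$. ∎

### 3. Corollary 6

In the Poisson case, $S_k$ is concave in $y$ on all of $[0,\infty)^k$. By Lemma A1, $r_k$ is attained at a stationary point, so extending the maximization to this domain leaves $r_k$ unchanged. The proof of Lemma A2 also applies to the extended cost, which is

$$\sup_{y\ge0}\big[T(y)T(x')-cxy\big]=I\big(x,T(x')\big).$$

This proves (7). The statements on the longest cycle and on the atom follow from Theorem 2, Corollary 3 and contiguity.

To prove (8), let $c>1$. For $0\le x\le x^*$, define $\bar y(x)$ by

$$\frac{T(x)}x\cdot\frac{T(\bar y)}{\bar y}=c,$$

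where each ratio equals $c$ at zero. Put $\bar y=0$ for $x>x^*$. The function $\bar y$ is continuous and nonincreasing.

For $x<x'$, choosing $y=\bar y(x)$ in (4) gives

$$\mathcal L(x,x')\ge T(\bar y(x))\,\big[T(x')-T(x)\big]\ge\int_x^{x'}T(\bar y)\,{\rm d}T.$$

For the opposite bound, take $x'\in(0,x^*)$ and set $x=T(x')e^{-c\bar y(x')}$. The maximum in (4) is then positive and is attained at $y=\bar y(x')$. Consequently $x<x'$ and

$$\mathcal L(x,x')=c\,\bar y(x')\,(x'-x)\le c\int_x^{x'}\bar y(t)\,{\rm d}t.$$

Iterating the map $x'\mapsto x$ from a point close to $x^*$ gives a sequence that decreases to zero. Using (A2) for the end steps, we obtain

$$\int_0^{x^*}T(\bar y(x))\,T'(x)\,{\rm d}x\ \le\ s_{\rm cyc}\ \le\ c\int_0^{x^*}\bar y(x)\,{\rm d}x.$$

For $c=1+\epsilon$, we have $x^*=2\epsilon+O(\epsilon^2)$ and $\bar y(x)=2\epsilon-x+O(\epsilon^2)$ on $[0,x^*]$. Both bounds therefore equal $2\epsilon^2+O(\epsilon^3)$. ∎

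## References

[1] I. Neri and F. L. Metz, *Linear stability analysis for large dynamical systems on directed random graphs*, arXiv:1908.07092.

[2] R. M. Karp and M. Sipser, *Maximum matchings in sparse random graphs*, Proc. 22nd FOCS (1981).

[3] C. Bordenave, M. Lelarge and J. Salez, *The rank of diluted random graphs*, Ann. Probab. 39 (2011); *Matchings on infinite graphs*, Probab. Theory Relat. Fields 157 (2013).

[4] J. Salez, *Spectral atoms of unimodular random trees*, J. Eur. Math. Soc. 22 (2020).

[5] A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich and M. Rolvien, *The rank of sparse random matrices*, Random Struct. Algorithms 62 (2023).

[6] S. Poljak, *Maximum rank of powers of a matrix of a given pattern*, Proc. Amer. Math. Soc. 106 (1989).

[7] A. Sah, J. Sahasrabudhe and M. Sawhney, *The limiting spectral law for sparse iid matrices*, arXiv:2310.17635.

[8] S. Coste and Y. Zhu, *The spectral edge of sparse directed Erdős–Rényi graphs*, arXiv:2609.18369.

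[9] Y. He and J. Huang, *The oriented Kesten–McKay law for random regular digraphs*, arXiv:2609.05297.

[10] M. Krivelevich, E. Lubetzky and B. Sudakov, *Longest cycles in sparse random digraphs*, Random Struct. Algorithms 43 (2013).

[11] M. Anastos and A. Frieze, *A scaling limit for the length of the longest cycle in a sparse random digraph*, Random Struct. Algorithms 60 (2022).

[12] D. Aldous and R. Lyons, *Processes on unimodular random networks*, Electron. J. Probab. 12 (2007).

[13] W. Lück, *Approximating $L^2$-invariants by their finite-dimensional analogues*, Geom. Funct. Anal. 4 (1994).
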